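# Task Collapse in Overparameterized Deep Networks for Multi-Task and Replay-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) and replay-based continual learning (CL) commonly train one deep network with a separate head for each task. Exact results on overparameterized MTL have mostly relied on linear proxies, and interference between tasks is usually blamed on limited capacity. We analyze the minimum-norm multi-head ReLU network itself, at every depth $L\ge3$ and every width, for balanced binary tasks with high-dimensional inputs. We prove that all tasks collapse onto the same two channels, with heads that agree up to scale and sign, and that the signs solve a maximum-cut problem. For Gaussian mixtures we obtain the exact limiting distribution of each task's test margin. Training $T$ unrelated tasks together divides each task's effective sample size by $T$, however wide the network is. We also derive an exact law for the effect of a replay buffer, and show that at depth two the maximum cut is replaced by its semidefinite relaxation. For deep linear networks, we prove that gradient descent with weight decay collapses the tasks whenever it fits the data.

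## 1 Introduction

When several prediction problems must be solved, the usual practice is to train one shared network and attach a small head for each problem. This is multi-task learning (MTL) (Caruana, 1997). Sharing can improve every task, but it can also leave a task worse off than if it had been learned alone. Continual learning (CL) with replay faces the same trade-off, because fitting the current task together with stored samples is a multi-task problem with unequal sample sizes.

Banayeeanzade et al. (2025) computed this trade-off exactly for minimum-norm linear regression with one weight vector for all tasks. In their model, task similarity is a Euclidean distance, and interference fades as the number of parameters grows. Their experiments use deep multi-head classifiers, and they close by asking what task similarity should mean for deep models. A single weight vector cannot answer this, since it has no choice about what to share. A wide network does have a choice, and could give every task its own subnetwork.

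We determine what the minimum-norm network chooses when the inputs are high-dimensional. More precisely:

- **Tasks collapse.** At every depth $L\ge 3$, the network sends all tasks through the same two channels (Theorem 3.1). The result is deterministic and non-asymptotic. Its constants do not depend on the widths, the sample sizes or the number of tasks.

- **Task similarity is a maximum cut.** For Gaussian mixtures we find the exact limiting test margin and generalization error of every task (Theorem 3.2). There are problems where each task is learned almost perfectly alone, while the joint network's outputs are almost uncorrelated with the labels. At depth two, a semidefinite relaxation takes the place of the cut (Theorem 3.3).

- **Replay obeys a three-halves law.** For unrelated tasks, $m$ stored samples of an old task are worth $m^{3/2}/(\sqrt n+(T-1)\sqrt m)$ samples, where $n$ is the size of the current task (Theorem 4.1).

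- **Gradient descent also collapses deep linear networks.** Every second-order stationary point is nearly rank one, and is exactly rank one under an explicit condition (Theorem 5.1).

## 2 Related Work

**Multi-Task Learning.** Exact analyses are available for linear models (Banayeeanzade et al., 2025; Alrashdi et al., 2026). Wu et al. (2020) show that a sufficiently wide shared linear module lets the tasks be fitted independently. Khan (2026) and Huang et al. (2026) relate interference to limited capacity. For shallow ReLU networks, Lippl & Lindsey (2024) identify a bias toward feature reuse, and Nakhleh et al. (2024) study minimum-norm solutions when the tasks share their inputs. In our setting each task has its own inputs, the network is deep, and interference occurs although capacity is unlimited.

**Continual Learning.** Lin et al. (2023) give closed forms for forgetting in overparameterized linear regression, and Banayeeanzade et al. (2025) add a replay buffer. Ding et al. (2026) study replay from a feature-learning perspective. Shan et al. (2024) use statistical mechanics to predict phase transitions in sequentially trained multi-head networks. Lanzillotta et al. (2025) measure neural collapse in multi-head CL. They observe it within tasks but not across them, in image classifiers that fall outside our assumptions.

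**Overparameterization and Implicit Bias.** Benign overfitting on mixtures is understood for linear classifiers (Cao et al., 2021) and two-layer leaky ReLU networks (Frei et al., 2023). Large depth is known to favor low rank (Timor et al., 2023; Jacot, 2023), and Shin & Yun (2026) study this bias in matrix completion with block-diagonal observations.

The closest structural result is due to Súkeník et al. (2023). For one binary task with unconstrained features, they prove that the optimal deep ReLU network maps the two classes to orthogonal vectors. This is the analogue of Theorem 3.1 for one task and exactly orthogonal inputs, and we borrow their reduction to one sample per class. To compare different tasks, identify the signs and compute test error, we need a stability estimate that is uniform in the width. We obtain it by a different argument (Lemma A.1).

## 3 Theoretical Results on MTL in Deep Networks

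### 3.1 Problem Formulation

**Data Model.** There are $T$ binary tasks. Task $t$ has $n_t$ samples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, half of them with each label. We write $t(i)$ for the task of sample $i$, and set
$$\bar n=\sum_t n_t,\qquad S=\sum_t\sqrt{n_t}.$$

**Data Model in Matrix Form.** Let $X\in\mathbb R^{p\times\bar n}$ have the inputs as its columns, and put
$$G=X^\top X/p,\qquad E=G-I,\qquad \delta=\|E\|.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. For standard Gaussian inputs with $p\gg\bar n$, $\delta$ is of order $\sqrt{\bar n/p}$.

**Multi-Head Network.** Let $[\cdot]_+$ denote the ReLU. A network of depth $L$ computes
$$f_t(x)=a_t^\top F\big(W_1x/\sqrt p\big),\qquad F(h)=\big[W_{L-1}\cdots[W_2[h]_+]_+\cdots\big]_+ .$$
The heads $a_t^\top$ are the rows of a matrix $A$. The hidden widths are arbitrary, subject to being at least 2. The multi-task learner is any solution of
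$$\min\ \sum_{l=1}^{L-1}\|W_l\|_F^2+\|A\|_F^2\quad\text{s.t.}\quad y_if_{t(i)}(x_i)\ge1\ \text{ for all } i. \tag{1}$$
This problem describes the minimizers of the logistic loss as weight decay tends to zero (Wei et al., 2019). All our proofs also apply to the interpolation constraints $f_{t(i)}(x_i)=y_i$. Single-task learning (STL) is the case $T=1$.

Multiplying the layers by positive factors with product one does not change any $f_t$. We use this to *normalize* a solution so that $\|W_l\|_F^2=2$ for $2\le l\le L-1$ and $\|A\|_F^2=2\|W_1\|_F^2$.

**Generalization Error.** For results on test data, a sample of task $t$ is $x=y\mu_t+z$ with independent noise $z\sim\mathcal N(0,I_p)$. We fix $T$ and $L$, let the widths vary freely, and assume
$$n\to\infty,\qquad \frac pn\to\infty,\qquad \frac{n_t}{n}\to\nu_t\in(0,\infty),\qquad \sqrt{\frac np}\,\langle\mu_t,\mu_{t'}\rangle\to\Gamma_{tt'} . \tag{2}$$
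At this signal strength a single task is neither trivial nor impossible. Since the scale of a classifier is immaterial, we measure the squared error after the best rescaling:
$$\mathcal L_t=\min_{c\ge0}\ \mathbb E_{x,y}\big(y-cf_t(x)\big)^2\in[0,1].$$
The expectation is over a fresh sample of task $t$ with a uniform label. An output that is uncorrelated with the label has $\mathcal L_t=1$.

### 3.2 Main Results on Multi-Task Learning

By *two channels* we mean a choice, in every hidden layer $l$, of nonnegative unit vectors $e_l^+,e_l^-$ with disjoint supports. For signs $s\in\{\pm1\}^T$, define
$$w_\pm=\frac1{\sqrt p}\sum_{i:\ s_{t(i)}y_i=\pm1}n_{t(i)}^{-1/4}x_i,\qquad \widehat Q(s)=\|w_+-w_-\|^2 .$$
Thus $w_+$ pools one class from every task, and $w_-$ pools the remaining classes.

**Theorem 3.1.** *Let $L\ge3$. There are constants $c,C>0$ depending only on $L$ such that the following holds whenever $\delta\le c$. For every normalized solution of (1), there are two channels and signs $s\in\{\pm1\}^T$ with*
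$$\big\|W_1-e_1^+w_+^\top-e_1^-w_-^\top\big\|_F^2+\sum_t\big\|a_t-s_tn_t^{1/4}(e_{L-1}^+-e_{L-1}^-)\big\|^2\le CS\sqrt\delta,$$
$$\big\|W_l-e_l^+e_{l-1}^{+\top}-e_l^-e_{l-1}^{-\top}\big\|_F^2\le C\sqrt\delta\qquad(2\le l\le L-1).$$
*Moreover, $\widehat Q(s)\ge\max_{s'}\widehat Q(s')-CS\delta^{5/4}$.*

All proofs are in Appendix A. The squared norms of $W_1$ and $A$ are of order $S$, so every layer is determined up to relative error $O(\delta^{1/4})$. The approximating network computes
$$f_t^s(x)=\frac{s_tn_t^{1/4}}{\sqrt p}\Big([w_+^\top x]_+-[w_-^\top x]_+\Big). \tag{3}$$
Up to scale and sign, this is the same function for every task. We call this *task collapse*.

The reason is that the middle layers are paid for only once if all tasks reuse the same channels. Reuse is nearly harmless on the training set, whose inputs are almost orthogonal. A test input, however, has a small random overlap with every training input, and the shared channels add these overlaps up.

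To quantify the effect, let $g_1,g_2$ be independent standard Gaussians with distribution function $\Phi$, and define
$$Y(\gamma)=[g_1+\gamma]_+-[g_2-\gamma]_+,\qquad \psi(\gamma)=\gamma\Phi(\gamma)+\Phi'(\gamma),$$
$$\ell(\gamma)=1-\frac{\gamma^2}{1+\gamma^2-2\psi(\gamma)\psi(-\gamma)} .$$
The function $\ell$ decreases strictly from 1 to 0 on $[0,\infty)$ (Lemma A.4). Finally, put $B_{tt'}=(\nu_t\nu_{t'})^{3/4}\Gamma_{tt'}$.

**Theorem 3.2.** *Let $L\ge3$, assume (2), and take any solution of (1). With probability tending to one, its signs satisfy*
$$s\in\arg\max_{s'\in\{\pm1\}^T}\ s'^\top Bs' . \tag{4}$$
*For each task, define*
$$\gamma_t=\Big(\underbrace{\nu_t^{3/4}\Gamma_{tt}}_{\text{own signal}}+\underbrace{\sum_{t'\ne t}s_ts_{t'}\nu_{t'}^{3/4}\Gamma_{tt'}}_{\text{transferred signal}}\Big)\Big/\underbrace{\Big(2\sum_{t'}\sqrt{\nu_{t'}}\Big)^{1/2}}_{\text{pooled noise}} . \tag{5}$$
*Given the training data, the law of the rescaled test margin $\sqrt{2p/S}\,n_t^{-1/4}\,yf_t(x)$ is within 2-Wasserstein distance $o_P(1)$ of the law of $Y(\gamma_t)$. Consequently,*
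$$\mathcal L_t=\ell(\gamma_t)+o_P(1),$$
$$\Pr\big(Y(\gamma_t)<0\big)-o_P(1)\ \le\ \Pr_{x,y}\big(yf_t(x)\le0\big)\ \le\ \Pr\big(Y(\gamma_t)\le0\big)+o_P(1).$$

Setting $T=1$ gives the single-task value $\gamma_t^{\rm STL}=\sqrt{\nu_t/2}\,\Gamma_{tt}$. Joint training lowers the limiting error of task $t$ exactly when $\gamma_t>\gamma_t^{\rm STL}$. In the observations below we take $\nu_t=1$ and $\Gamma_{tt}=\kappa>0$, and call $\gamma_t/\gamma_t^{\rm STL}$ the *gain* of task $t$.

1. **Width does not remove interference.** For unrelated tasks, $\Gamma=\kappa I$ and $\gamma_t=\kappa/\sqrt{2T}$. Each task performs as if it had been learned alone from $n/T$ samples.

   Take $\kappa=T^{1/4}$ and let $T$ grow after the limit (2). The STL misclassification rate is at most $2\Phi(-\kappa/\sqrt2)$, which tends to zero. The joint network has $\mathcal L_t\to1$, and its misclassification rate is at least $3/8-o(1)$. Placing the $T$ single-task networks side by side would avoid this loss, but would multiply the squared norm by about $T^{1-2/L}$.

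2. **Task similarity is a maximum cut.** Problem (4) is a maximum-cut problem with signed edge weights $-B_{tt'}$. By (5), the average gain is
$$\frac1{T^{3/2}}\max_{s\in\{\pm1\}^T}\frac{s^\top\Gamma s}{\kappa}. \tag{6}$$
For two tasks with cosine $\rho$, transfer is positive exactly when $|\rho|>\sqrt2-1$. Opposite task vectors are the farthest apart in Euclidean distance, yet here they collaborate perfectly. The transferred signal in (5) is never negative, since otherwise flipping $s_t$ would improve (4). Unrelated tasks are therefore the worst case.

3. **Sharing pays up to dimension about $\sqrt T$.** Write $\Gamma/\kappa$ as the Gram matrix of unit vectors $u_t\in\mathbb R^r$. We have $\max_s\|\sum_ts_tu_t\|=\max_{\|v\|=1}\sum_t|\langle v,u_t\rangle|$. Averaging over a uniform $v$ shows that (6) is at least $\frac2\pi\sqrt T/r$. If the $u_t$ form a tight frame, then $\|\Gamma/\kappa\|=T/r$ and (6) is at most $\sqrt T/r$.

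4. **Symmetric tasks can be treated unequally.** For three tasks with pairwise cosine $-1/2$, the gains are $(2,1,1)/\sqrt3$ in some order. One task benefits and the other two are harmed.

A network of depth two has no middle layer to reuse. Its heads solve the relaxation of (4) studied by Goemans & Williamson (1995).

**Theorem 3.3.** *Let $L=2$, let the width be at least $2T$, and assume (2). For any solution of (1), let $\Omega_{tt'}$ be the cosine between $a_t$ and $a_{t'}$. Then the distance from $\Omega$ to the set of maximizers of*
$$\max\ \langle B,\Omega'\rangle\quad\text{s.t.}\quad\Omega'\succeq0,\quad \Omega'_{tt}=1\ \text{ for all } t \tag{7}$$
*tends to zero in probability. If (7) has a unique maximizer and it has the form $ss^\top$, then all conclusions of Theorem 3.2 hold with these signs.*

For example, a common cosine $\rho>0$ gives the gain $(1+(T-1)\rho)/\sqrt T$. An arbitrarily weak fixed similarity thus collapses even a two-layer network.

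## 4 Theoretical Results on CL in Deep Networks

**Replay-Based Continual Learning.** Tasks now arrive in order, each with $n$ samples. The learner stores $m/2$ samples of each class from every past task, chosen without looking at the inputs. At each step it solves (1) on the current task and the buffer. This is the deep multi-head version of the pure replay learner of Banayeeanzade et al. (2025).

Theorem 3.2 gives the error of this learner for every $\Gamma$. We state the case of unrelated tasks. A task has *effective sample size* $N$ if its limiting margin law is that of a single-task network trained on $N$ samples.

**Theorem 4.1.** *Let $L\ge3$, $\Gamma=\kappa I$ with $\kappa>0$, and $m/n\to\nu\in(0,1]$. After task $T$, the effective sample sizes of each old task and of the current task are*
$$N_{\rm old}=\frac{m^{3/2}}{\sqrt n+(T-1)\sqrt m},\qquad N_{\rm new}=\frac{n^{3/2}}{\sqrt n+(T-1)\sqrt m}.$$
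*The limiting error of every old task is strictly larger than it was just after that task was learned, even if $m=n$.*

For $T\ge2$ we have $N_{\rm old}<m$, so a separate network trained on an old task's stored samples does better than replay. Replay also costs the current task: a buffer of only $m=n/(T-1)^2$ samples per task halves its effective sample size. Neither effect depends on the width. For this learner, memory spent on widening the network does not reduce forgetting.

## 5 Gradient Descent on Deep Linear Networks

The preceding theorems concern global minimizers. Without the ReLUs, we can show that collapse also occurs at the points that gradient descent finds.

Let $f_t(x)=a_t^\top W_{L-1}\cdots W_1x/\sqrt p$, with arbitrary widths. Let $o\in\mathbb R^{\bar n}$ collect the training outputs $f_{t(i)}(x_i)$, and let $o_t$ be the block of task $t$. For the parameter vector $\theta$, consider
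$$\mathcal R(\theta)=\mathrm{loss}(o)+\tfrac\lambda2\|\theta\|^2,\qquad\lambda>0 .$$
The loss is any twice continuously differentiable function, and nothing is assumed about the labels.

**Theorem 5.1.** *Let $L\ge3$ and $\delta\le1/2$. Suppose that $\nabla\mathcal R(\theta)=0$ and $\nabla^2\mathcal R(\theta)\succeq0$. Then the two largest singular values of $AW_{L-1}\cdots W_1$ satisfy*
$$\sigma_2\le(36\delta)^{L/2}\sigma_1 .$$
*If also $\max_t\|o_t\|\le R\min_t\|o_t\|$ and $(36\delta)^{(L-1)/2}<1/(12RT^{3/2})$, then $\sigma_2=0$.*

This covers the regression model of Banayeeanzade et al. (2025) once $p/\bar n$ exceeds a constant. At rank one, each $f_t$ is a multiple of one linear function whose weight vector lies in the span of the inputs. That function is the minimum-norm interpolant of the pooled outputs, rescaled task by task. The multi-head network thus reduces to the single-vector learner that they used as a proxy.

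**Corollary 5.2.** *Let $L\ge3$ and assume (2) with $n_t=n$ and $\Gamma=\kappa I$. Use the loss $\frac12\|o-y\|^2$. Initialize from a density with bounded support, and run gradient descent on $\mathcal R$ with a sufficiently small step. With probability tending to one over the data, the following holds for almost every initialization. If $\mathcal R$ ever falls below $n/8$, then the iterates converge to a network of rank one, and its average misclassification rate is at least*
$$\Phi(-\kappa/\sqrt T)-o(1).$$
*The minimum-norm linear interpolant of a single task has misclassification rate $\Phi(-\kappa)+o_P(1)$.*

## 6 Conclusion

We characterized minimum-norm deep multi-head ReLU networks on high-dimensional binary tasks and computed their limiting test margins in MTL and replay-based CL. These networks share their channels whether or not the tasks are related, and each head contributes only a scale and a sign. The resulting measure of task similarity is a maximum cut. Because the interference comes from the preference for small norm, added width does not reduce it. Appendix B discusses the limits of the analysis.

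## A Proof of Theorems

### A.1 Useful Lemmas

In deterministic estimates, constants depend only on $L$, and matrix errors are measured in the Frobenius norm. Under (2), constants may also depend on $T$, $\nu$ and $\Gamma$.

The first lemma treats one positive and one negative sample. Its proof follows the area spanned by their activations through the network.

**Lemma A.1.** *Let $L\ge2$ and $\|W_l\|_F^2=2$ for $2\le l\le L-1$. Suppose that $a^\top F(h^+)\ge1$ and $a^\top F(h^-)\le-1$, and put*
$$\eta=\tfrac14\big(\|h^+\|^2+\|h^-\|^2+\|a\|^2\big)-1 .$$
*Then $\eta\ge0$. If $\eta$ is below a small constant $c_0$, there are two channels such that*
$$h^\pm-e_1^\pm,\qquad W_l-e_l^+e_{l-1}^{+\top}-e_l^-e_{l-1}^{-\top},\qquad a-(e_{L-1}^+-e_{L-1}^-)$$
*all have norm $O(\eta^{1/4})$.*

*Proof.* For $l<L$, let $u_l,v_l\ge0$ be the activations of $h^+,h^-$ in layer $l$, starting from $u_1=[h^+]_+$ and $v_1=[h^-]_+$. Put $W_L=a^\top$, and let $u_L\ge1$ and $v_L\le-1$ be the outputs. Every $u_l$ is nonzero. For $l<L$, write
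$$\bar u_l=u_l/\|u_l\|,\qquad v_l=\tau_lu_l+d_l\bar v_l,$$
where $\bar v_l$ is a unit vector orthogonal to $u_l$. Nonnegativity gives $\tau_l\ge0$. We may take $d_l>0$, because $v_l=\tau_lu_l$ would imply $v_L\ge0$. Set $d_L=|v_L|$.

For $2\le l\le L$, let $\alpha_l=\|W_l\bar u_{l-1}\|$ and $\beta_l=\|W_l\bar v_{l-1}\|$. The ReLU is 1-Lipschitz and commutes with multiplication by $\tau_{l-1}\ge0$. Hence
$$\|u_l\|\le\|W_lu_{l-1}\|=\alpha_l\|u_{l-1}\|,\qquad d_l\le\|v_l-\tau_{l-1}u_l\|\le\beta_ld_{l-1},$$
$$\alpha_l\beta_l\le\tfrac12(\alpha_l^2+\beta_l^2)\le\tfrac12\|W_l\|_F^2 .$$
We also have $\|u_1\|\le\|h^+\|$ and $d_1\le\|v_1\|\le\|h^-\|$. Multiplying these inequalities gives
$$1\le u_Ld_L\le\|h^+\|\|h^-\|\prod_{l=2}^L\alpha_l\beta_l\le\frac{\|h^+\|^2+\|h^-\|^2}{2}\cdot\frac{\|a\|^2}{2}\le(1+\eta)^2 .$$
Thus $\eta\ge0$, and every inequality used is tight up to a factor $(1+\eta)^2$. For small $\eta$ we draw three conclusions.

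(a) Tightness of the arithmetic–geometric mean inequalities shows that $\|h^\pm\|$, $\|a\|^2/2$, $\alpha_l$ and $\beta_l$ all equal $1+O(\sqrt\eta)$. By induction, so do $\|u_l\|$ and $d_l$. Also $\|W_l\|_F^2-\alpha_l^2-\beta_l^2=O(\eta)$, which means
$$W_l=W_l\bar u_{l-1}\bar u_{l-1}^\top+W_l\bar v_{l-1}\bar v_{l-1}^\top+O(\sqrt\eta).$$

(b) Every vector satisfies $\|w\|^2=\|[w]_+\|^2+\|w-[w]_+\|^2$. Tightness therefore gives $u_1=h^++O(\sqrt\eta)$ and $u_l=W_lu_{l-1}+O(\sqrt\eta)$. Exchanging $h^+$ with $h^-$ and negating $a$ gives the same estimates for $v_l$.

(c) We have $\|v_1\|^2=d_1^2+\tau_1^2\|u_1\|^2$, and for $2\le l<L$,
$$\|v_l-\tau_{l-1}u_l\|^2=d_l^2+(\tau_l-\tau_{l-1})^2\|u_l\|^2 .$$
Tightness and induction give $\tau_l=O(\sqrt\eta)$. Hence $\langle u_l,v_l\rangle=O(\sqrt\eta)$, $\bar u_l=u_l+O(\sqrt\eta)$ and $\bar v_l=v_l+O(\sqrt\eta)$.

Together these give $W_l=u_lu_{l-1}^\top+v_lv_{l-1}^\top+O(\sqrt\eta)$ for $2\le l\le L$. For $l=L$ this reads $a=u_{L-1}-v_{L-1}+O(\sqrt\eta)$.

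Finally, the entrywise minimum $u_l\wedge v_l$ has squared norm at most $\langle u_l,v_l\rangle=O(\sqrt\eta)$. Subtracting it from $u_l$ and $v_l$ leaves nonnegative vectors with disjoint supports. Normalizing them gives $e_l^\pm$. ∎

**Notations.** Call a network *admissible* if it satisfies the constraints of (1) and its middle layers have squared norm 2. Let $H=W_1X/\sqrt p$, with columns $h_i$.

Split each task into $n_t/2$ pairs $\pi=(i,j)$ with $y_i=1$ and $y_j=-1$. By homogeneity, Lemma A.1 applies to
$$h_\pi^+=n_t^{1/4}h_i,\qquad h_\pi^-=n_t^{1/4}h_j,\qquad \hat a_t=n_t^{-1/4}a_t .$$
Let $\eta_\pi\ge0$ be the resulting value of $\eta$. The weights $\omega_\pi=2/(S\sqrt{n_t})$ sum to one. With $\bar\eta=\sum_\pi\omega_\pi\eta_\pi$, summing over pairs gives
$$\|H\|_F^2+\tfrac12\|A\|_F^2=2S(1+\bar\eta). \tag{8}$$

Given signs $s$ and two channels, define $c_\pm\in\mathbb R^{\bar n}$, $H_s$ and $a_t^s$ by
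$$(c_\pm)_i=n_{t(i)}^{-1/4}\mathbf 1\{s_{t(i)}y_i=\pm1\},\qquad H_s=e_1^+c_+^\top+e_1^-c_-^\top,\qquad a_t^s=s_tn_t^{1/4}(e_{L-1}^+-e_{L-1}^-).$$
The vectors $c_\pm$ are orthogonal, $\|c_\pm\|^2=S/2$, and $w_\pm=Xc_\pm/\sqrt p$.

The *comparison network* for $s$ has first layer $H_sG^{-1}X^\top/\sqrt p$, middle layers $e_l^+e_{l-1}^{+\top}+e_l^-e_{l-1}^{-\top}$, and heads $a_t^s$. It is admissible, interpolates the labels, and has $H=H_s$ and $\bar\eta=0$. In particular (1) is feasible, and a solution exists, whenever $\delta<1$.

**Lemma A.2.** *Let $L\ge2$ and $\delta\le1/2$. Every normalized solution of (1) satisfies:*

*(i) $W_1=HG^{-1}X^\top/\sqrt p$;*

*(ii) $\bar\eta\le4\delta$;*

*(iii) $\operatorname{tr}(HEH^\top)\ge\operatorname{tr}(H'EH'^\top)-O(S\delta^2)$ whenever $H'$ comes from an admissible network with $\bar\eta'=0$.*

*Proof.* Projecting the rows of $W_1$ onto the span of the inputs preserves the constraints, and lowers the norm if it changes $W_1$. This gives (i), and so $\|W_1\|_F^2=\operatorname{tr}(HG^{-1}H^\top)$.

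By rescaling and the arithmetic–geometric mean inequality, a solution of (1) minimizes the product of the layer norms over feasible networks. Put $J=\|W_1\|_F^2+\frac12\|A\|_F^2$. We always have $J\ge\sqrt2\|W_1\|_F\|A\|_F$, with equality for normalized networks. A normalized solution therefore minimizes $J$ over admissible networks.

A comparison network has $J\le2S/(1-\delta)$, and $\|H\|_F^2\le(1+\delta)\|W_1\|_F^2$. By (8), $1+\bar\eta\le(1+\delta)/(1-\delta)$, which gives (ii).

For (iii), we may assume that the second network also satisfies (i). Since $\|G^{-1}-I+E\|\le2\delta^2$, both networks satisfy
$$J=2S(1+\bar\eta)-\operatorname{tr}(HEH^\top)+O(S\delta^2)$$
with their own $H$ and $\bar\eta$. Now use $J\le J'$ and $\bar\eta\ge0=\bar\eta'$. ∎

**Lemma A.3.** *Assume (2), and let $M$ have columns $y_i\mu_{t(i)}$. Then:*

*(i) $\delta=O_P(\sqrt{n/p})$;*

*(ii) $u^\top Ev=\langle Mu,Mv\rangle/p+o_P(\sqrt{n/p})$ for deterministic unit vectors $u,v$;*

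*(iii) the vector $b_t=X^\top\mu_t/\sqrt p$ satisfies $\|b_t-M^\top\mu_t/\sqrt p\|=o_P(1)$ and $\|b_t\|=O_P(1)$.*

*Proof.* Write $X=M+Z$ with $Z$ standard Gaussian, so that
$$E=M^\top M/p+(M^\top Z+Z^\top M)/p+(Z^\top Z/p-I).$$
We have $\|M\|_F^2=O(\sqrt{np})$ and $\mathbb E\|M^\top Z\|_F^2=\bar n\|M\|_F^2$. The first two terms thus have operator norms $O(\sqrt{n/p})$ and $O_P((n/p)^{3/4})$. The third has operator norm $O_P(\sqrt{n/p})$ (Vershynin, 2018, Theorem 4.6.1). This proves (i).

The scalar $u^\top(Z^\top Z/p-I)v$ has mean zero and variance at most $2/p$. Since $n\to\infty$, this proves (ii).

For (iii), $\mathbb E\|Z^\top\mu_t\|^2/p=\bar n\|\mu_t\|^2/p\to0$, and each entry of $M^\top\mu_t/\sqrt p$ is $O(n^{-1/2})$. ∎

**Lemma A.4.** *The variable $Y(\gamma)$ has mean $\gamma$ and variance $V(\gamma)=1-2\psi(\gamma)\psi(-\gamma)\in[\frac12,1]$. The function $\ell=V/(V+\gamma^2)$ is strictly decreasing on $[0,\infty)$.*

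*Proof.* For a standard Gaussian $g$ we have $\psi(\gamma)=\mathbb E[g+\gamma]_+$. Symmetry of $g$ gives
$$\psi(\gamma)-\psi(-\gamma)=\gamma,\qquad \mathbb E[g+\gamma]_+^2+\mathbb E[g-\gamma]_+^2=1+\gamma^2 .$$
These identities yield the mean and variance. Since $\operatorname{Cov}([g\pm\gamma]_+,g)=\Phi(\pm\gamma)$, Cauchy–Schwarz gives $V\ge\Phi(\gamma)^2+\Phi(-\gamma)^2\ge\frac12$.

For $\gamma>0$, use $\psi'=\Phi$, $\gamma\Phi(-\gamma)\le\Phi'(\gamma)$ and $\psi(\gamma)\le\gamma+0.4$ to get
$$\gamma V'(\gamma)\le2\gamma\Phi(-\gamma)\psi(\gamma)\le2\Phi'(\gamma)(\gamma+0.4)<1\le2V(\gamma).$$
Hence $V/\gamma^2$ is strictly decreasing, and so is $\ell$. ∎

### A.2 Proof of Theorem 3.1

**All pairs use the same channels.** By Lemma A.2(ii), some pair has $\eta_\pi\le4\delta$. Let $e_l^\pm$ be its channels. Lemma A.1 gives the claimed bound on the middle layers. Let $s_t$ be the sign of $\langle a_t,e_{L-1}^+-e_{L-1}^-\rangle$, with ties broken arbitrarily.

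Consider any pair $\pi$ with $\eta_\pi\le c_0$. Let $t$ be its task and $\tilde e_l^\pm$ its channels, and put $\varepsilon=\eta_\pi^{1/4}+\delta^{1/4}$. By decreasing $c_0$ and $c$, we may assume that $\varepsilon$ is small.

Since $L\ge3$, $W_2$ is a middle layer. The matrix $W_2^\top W_2$ is within $O(\varepsilon)$ of the projection onto $\operatorname{span}(e_1^\pm)$, and also of the projection onto $\operatorname{span}(\tilde e_1^\pm)$. So each of $\tilde e_1^\pm$ is within $O(\varepsilon)$ of $\operatorname{span}(e_1^\pm)$.

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the coordinates of $\tilde e_1^+$ and $\tilde e_1^-$ along $e_1^+,e_1^-$. These coordinate vectors are nonnegative, have length $1+O(\varepsilon)$, and satisfy $\alpha\alpha'+\beta\beta'=O(\varepsilon)$. If $\alpha\ge\frac12$, we obtain in turn
$$\alpha'=O(\varepsilon),\qquad\beta'=1+O(\varepsilon),\qquad\beta=O(\varepsilon),\qquad\alpha=1+O(\varepsilon).$$
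Otherwise $\beta\ge\frac12$, and the same argument applies with the coordinates exchanged. In both cases there is a sign $\sigma$ with $\tilde e_1^\pm=e_1^{\pm\sigma}+O(\varepsilon)$.

Both sets of channels satisfy $e_l^\pm=W_le_{l-1}^\pm+O(\varepsilon)$, so this relation passes to every layer. It follows that $\hat a_t=\sigma(e_{L-1}^+-e_{L-1}^-)+O(\varepsilon)$, and hence $\sigma=s_t$. We have shown that
$$\|h_\pi^+-e_1^{s_t}\|^2+\|h_\pi^--e_1^{-s_t}\|^2+\|\hat a_t-n_t^{-1/4}a_t^s\|^2=O\big(\sqrt{\eta_\pi}+\eta_\pi+\sqrt\delta\big).$$
The bound also holds when $\eta_\pi>c_0$, because the left side is always $O(1+\eta_\pi)$. Averaging with the weights $\omega_\pi$ and applying Jensen's inequality gives
$$\|H-H_s\|_F^2+\sum_t\|a_t-a_t^s\|^2=O(S\sqrt\delta). \tag{9}$$
Since $\|H\|_F^2=O(S)$, we also have $\|HG^{-1}-H_s\|_F^2=O(S\sqrt\delta)$. Multiplying by $X^\top/\sqrt p$ and using Lemma A.2(i) proves the bound on $W_1$.

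**The signs nearly maximize $\widehat Q$.** By (9),
$$\operatorname{tr}(HEH^\top)=\operatorname{tr}(H_sEH_s^\top)+O(S\delta^{5/4}).$$
For every choice of signs,
$$\operatorname{tr}(H_sEH_s^\top)=c_+^\top Ec_++c_-^\top Ec_-=\tfrac12(c_++c_-)^\top E(c_++c_-)+\tfrac12\big(\widehat Q(s)-S\big).$$
The vector $c_++c_-$ does not depend on $s$. Applying Lemma A.2(iii) to the comparison network for each $s'$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

**The signs.** By Lemma A.3(i), Theorem 3.1 applies with probability tending to one. For fixed signs $s'$, we have $M(c_+-c_-)=\sum_ts'_tn_t^{3/4}\mu_t$. Since $S$ is of order $\sqrt n$, Lemma A.3(ii) gives
$$\widehat Q(s')-S=\frac n{\sqrt p}\big(s'^\top Bs'+o_P(1)\big).$$
The error $S\delta^{5/4}$ in Theorem 3.1 is $o_P(n/\sqrt p)$. There are finitely many sign vectors, so (4) follows. Flipping $s_t$ in (4) shows that the transferred signal is nonnegative, and thus $\gamma_t\ge0$.

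**Reduction to two neurons.** Condition on the training data. For a test sample of task $t$, put $\xi=X^\top x/\sqrt p$. Given $y$, we have $\xi\sim\mathcal N(yb_t,G)$. Lemma A.3 therefore gives $\|\mathbb E\,\xi\xi^\top\|=O_P(1)$.

Let $F_s$ be the map $F$ of the comparison network. Then
$$\sqrt p\,f_t(x)=a_t^\top F(HG^{-1}\xi),\qquad\sqrt p\,f_t^s(x)=a_t^{s\top}F_s(H_s\xi).$$
Both $F$ and $F_s$ are $O(1)$-Lipschitz and vanish at zero. Replacing one layer at a time gives $\|F(h)-F_s(h)\|=O(\delta^{1/4})\|h\|$. Therefore
$$\sqrt p\,|f_t(x)-f_t^s(x)|\le C\Big(\|a_t\|\,\|(HG^{-1}-H_s)\xi\|+\big(\delta^{1/4}\|a_t\|+\|a_t-a_t^s\|\big)\|H_s\xi\|\Big).$$
For any matrix $N$, $\mathbb E\|N\xi\|^2\le\|N\|_F^2\,\|\mathbb E\,\xi\xi^\top\|$. By (9), the right side above has $L^2$ norm $o_P(S)$. Dividing by $n_t^{1/4}\sqrt{S/2}$, which is of order $S$, gives
$$\sqrt{2p/S}\;n_t^{-1/4}\,yf_t(x)=ys_t\big([\xi_+]_+-[\xi_-]_+\big)+o_P(1)\quad\text{in }L^2,\qquad\xi_\pm=\sqrt{2/S}\,c_\pm^\top\xi .$$

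**The limit law.** Given $y$, the pair $(\xi_+,\xi_-)$ is Gaussian with covariance $I_2+O(\delta)$. By Lemma A.3(iii), its means are
$$\pm\frac{y}{\sqrt{2pS}}\sum_{t'}s_{t'}n_{t'}^{3/4}\langle\mu_{t'},\mu_t\rangle+o_P(1)=\pm ys_t\gamma_t+o_P(1).$$
For either value of $ys_t$, the rescaled margin is therefore within Wasserstein distance $o_P(1)$ of $Y(\gamma_t)$.

We have $\mathcal L_t=1-[\mathbb E\,yf_t]_+^2/\mathbb Ef_t^2$, so Lemma A.4 gives its limit. The bounds on the misclassification rate follow from the portmanteau theorem, since $\gamma_t$ takes finitely many values. ∎

### A.4 Proof of Theorem 3.3

For two channels, $[\pm(e_1^+-e_1^-)]_+=e_1^\pm$. Lemma A.1 thus gives $h_\pi^\pm=[\pm\hat a_t]_++O(\eta_\pi^{1/4})$ whenever $\eta_\pi\le c_0$. Let $H_A$ have columns $n_{t(i)}^{-1/2}[y_ia_{t(i)}]_+$. Averaging as in (9) gives
$$\|H-H_A\|_F^2=O(S\sqrt\delta).$$
The pairs of task $t$ have total weight $\sqrt{n_t}/S$, which is bounded below. Each task therefore has a pair with $\eta_\pi=O(\delta)$. By Lemma A.1, $\|[\pm\hat a_t]_+\|\to1$ and $\|\hat a_t\|^2\to2$ in probability.

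Let $y^{(t)},\mathbf 1^{(t)}\in\mathbb R^{\bar n}$ be the label vector and the indicator of task $t$, both zero on other tasks. Row $j$ of $H_A$ is
$$\sum_t\frac{a_{tj}\,y^{(t)}+|a_{tj}|\,\mathbf 1^{(t)}}{2\sqrt{n_t}} .$$
We have $My^{(t)}=n_t\mu_t$, and class balance gives $M\mathbf 1^{(t)}=0$. Apply Lemma A.3(ii) to these $2T$ vectors, and use $\langle a_t,a_{t'}\rangle=2(n_tn_{t'})^{1/4}(\Omega_{tt'}+o_P(1))$. This yields
$$\operatorname{tr}(HEH^\top)=\operatorname{tr}(H_AEH_A^\top)+O(S\delta^{5/4})=\frac n{2\sqrt p}\big(\langle B,\Omega\rangle+o_P(1)\big).$$

Let $\Omega'$ maximize (7), and write it as the Gram matrix of unit vectors $u_t\in\mathbb R^T$. Define $a'_t=n_t^{1/4}(u_t,-u_t)\in\mathbb R^{2T}$ and $W_1'=H_{A'}G^{-1}X^\top/\sqrt p$. This network interpolates the labels and has $\bar\eta'=0$. The preceding display holds for it with $\Omega'$ in place of $\Omega$. Lemma A.2(iii) gives $\langle B,\Omega\rangle\ge\langle B,\Omega'\rangle-o_P(1)$, and compactness of the feasible set of (7) proves the first claim.

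Suppose now that $ss^\top$ is the unique maximizer. Then $s$ solves (4), and $s_t\hat a_t=s_1\hat a_1+o_P(1)$ for every $t$. Let $e_1^\pm$ be the normalizations of $[\pm s_1\hat a_1]_+$. With these channels, the left side of (9) is $o_P(S)$. The last two steps of Section A.3 need only this bound, so they apply unchanged. ∎

### A.5 Proof of Theorem 4.1

The stored samples are independent samples of their tasks. Theorem 3.2 therefore applies with $n_t=m$ for $t<T$ and $n_T=n$. For $\Gamma=\kappa I$, equation (5) gives
$$\gamma_t^2=\frac{\kappa^2}2\cdot\frac{\nu_t^{3/2}}{\sum_{t'}\sqrt{\nu_{t'}}}.$$
A single-task network trained on $N$ samples has $\gamma^2=\frac{\kappa^2}2\lim N/n$. Equating the two gives both formulas.

Just after task $t<T$ was learned, its effective sample size was $n^{3/2}/(\sqrt n+(t-1)\sqrt m)$. Its ratio to $N_{\rm old}$ has a limit greater than one. The last claim follows from Lemma A.4. ∎

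### A.6 Proof of Theorem 5.1

The loss is unchanged when $W_l,W_{l+1}$ are replaced by $NW_l,W_{l+1}N^{-1}$ for invertible $N$. Stationarity therefore gives $W_{l+1}^\top W_{l+1}=W_lW_l^\top$, where $W_L=A$. After orthogonal changes of basis in the hidden layers, and ignoring zero coordinates, we may write
$$W_1=DU^\top,\qquad W_l=D\quad(2\le l\le L-1),\qquad A=VD .$$
Here $D=\operatorname{diag}(\rho_1\ge\dots\ge\rho_r>0)$, the matrices $U,V$ have orthonormal columns, and $\sigma_j=\rho_j^L$. Assume $r\ge2$, since otherwise there is nothing to prove.

Stationarity puts the rows of $W_1$ in the span of the inputs, so $W_1=HG^{-1}X^\top/\sqrt p$. We vary $W_1$ through this formula. Row $j$ of $H$ has squared norm at most $\frac32\rho_j^2$.

Put $k_t=D^{L-2}a_t$. Then $k_{tj}=\rho_j^{L-1}V_{tj}$, and the output on sample $i$ is $\langle k_{t(i)},h_i\rangle$. Along any smooth curve through $\theta$ that preserves $o$, the function $\|\theta\|^2$ has zero first derivative and nonnegative second derivative. We use two such curves.

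**Rotating the tasks.** Fix $u\in[-1,1]^T$. For each task $t$, rotate the first two coordinates of $k_t$ and of its vectors $h_i$ by the angle $\varepsilon u_t/2$. This preserves $o$.

Let $K\in\mathbb R^{2\times T}$ hold the rotated coordinates of the $k_t$. Put $q=1/(L-1)\le\frac12$ and $N=(KK^\top)^{q/2}$. We realize the rotation by using $N$ as the leading $2\times2$ block of each middle layer, and $N^{-(L-2)}K$ as the first two coordinates of the heads. This is a smooth curve through $\theta$, on which
$$\|\theta\|^2=\text{const}+\tfrac1q\operatorname{tr}\big[(KK^\top)^q\big]+\mathcal E(\varepsilon),\qquad\mathcal E=\operatorname{tr}\big(\tilde H(G^{-1}-I)\tilde H^\top\big).$$
Here $\tilde H$ consists of the first two rows of the rotated $H$. We have $\|G^{-1}-I\|\le2\delta$ and $\|\tilde H\|_F^2\le3\rho_1^2$. The first and second derivatives of $\tilde H$ have norms at most $\frac12\|\tilde H\|_F$ and $\frac14\|\tilde H\|_F$. Hence $|\mathcal E'|,|\mathcal E''|\le6\delta\rho_1^2$.

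Write $(k_{t1}+\mathrm i k_{t2})^2=m_te^{\mathrm i\chi_t}$ with $m_t\ge0$, and put $m=\sum_tm_t$. The eigenvalues of $KK^\top$ are $(m\pm\sqrt P)/2$, where
$$P(\varepsilon)=\Big|\sum_tm_te^{\mathrm i(\chi_t+\varepsilon u_t)}\Big|^2 .$$
At $\varepsilon=0$ they are $\Lambda_j=\rho_j^{2L-2}$ for $j=1,2$. At that point,
$$\sum_tm_te^{\mathrm i\chi_t}=\Lambda_1-\Lambda_2=\sqrt P,\qquad m^2-P=4\Lambda_1\Lambda_2>0 .$$

Regard $\frac1q\operatorname{tr}[(KK^\top)^q]$ as a function $\Psi(P)$. By the binomial series, $\Psi$ is a power series on $[0,m^2)$ whose nonconstant coefficients are all negative. It is therefore decreasing and concave. Using $1-x^{1-q}\ge(1-q)(1-x)$ for $x=\Lambda_2/\Lambda_1$, we get
$$-\Psi'=\frac{\Lambda_2^{q-1}-\Lambda_1^{q-1}}{4(\Lambda_1-\Lambda_2)}\ge\frac{\Lambda_2^{q-1}}{8\Lambda_1}=\frac{\rho_2^2}{2(m^2-P)} .$$
The bound extends to $\Lambda_1=\Lambda_2$ by continuity. The first- and second-order conditions now give, for every $u$,
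$$|P'|\le\Delta,\qquad P''\le\Delta,\qquad\text{where }\Delta=12\delta\,\frac{\rho_1^2}{\rho_2^2}\,(m^2-P).$$

We test $u_t=\cos\chi_t$ and $u_t=\sin\chi_t$, a choice familiar from the analysis of synchronization (Ling et al., 2019). Put $v=\sum_tm_t\sin^2\chi_t$. The sine direction has $P'=-2\sqrt P\,v$, so $2\sqrt P\,v\le\Delta$. In general,
$$P''=-\sum_{t,t'}m_tm_{t'}(u_t-u_{t'})^2\cos(\chi_t-\chi_{t'}).$$
Averaging this over the two directions gives
$$\Delta\ge\sum_{t,t'}m_tm_{t'}\cos^2(\chi_t-\chi_{t'})-P\ge(m-v)^2+v^2-P .$$
The last step holds because the double sum is the squared Frobenius norm of $\sum_tm_t(\cos\chi_t,\sin\chi_t)^\top(\cos\chi_t,\sin\chi_t)$, whose diagonal is $(m-v,v)$. There are two cases.

- If $\sqrt P\ge m/2$, then $mv\le\Delta$, and so $m^2-P\le\Delta+2mv\le3\Delta$.
- If $\sqrt P<m/2$, then $m^2-P\le3(m^2/2-P)\le3\Delta$.

Dividing by $m^2-P$ gives $\rho_2^2\le36\delta\rho_1^2$, which is the first claim.

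**Removing the second direction.** Let $\alpha=-\nabla\mathrm{loss}(o)/\lambda$, with blocks $\alpha_t$. Stationarity in $a_t$ gives $\|a_t\|^2=\langle\alpha_t,o_t\rangle$. Stationarity in $W_1$ shows that its first row is $\sum_i\alpha_ik_{t(i)1}x_i^\top/\sqrt p$. Hence
$$\rho_1^2\ge\tfrac12\sum_tk_{t1}^2\|\alpha_t\|^2 .$$
Choose $t$ with $V_{t1}^2\ge1/T$. Then $\|\alpha_t\|\le\sqrt{2T}\rho_1^{2-L}$ and $\|a_t\|^2\ge\rho_1^2/T$, so $\|o_t\|\ge\sigma_1/(\sqrt2\,T^{3/2})$. By the hypothesis on $R$, every task satisfies
$$\frac{\sigma_1}{\sqrt2\,RT^{3/2}}\le\|o_t\|\le\sqrt2\,\big(\sigma_1|V_{t1}|+\sigma_2\big).$$
Put $\beta=1/(4RT^{3/2})$. The first claim and the hypothesis on $\delta$ give $(\rho_2/\rho_1)^{L-1}<\beta/3$, and in particular $\sigma_2\le\beta\sigma_1$. It follows that $|V_{t1}|\ge\beta$ and $|k_{t2}/k_{t1}|<1/3$ for all $t$.

Now multiply the second diagonal entry of $D$ by $\tau^{1/L}$ in all $L$ layers, and add $(1-\tau)h_{i2}k_{t(i)2}/k_{t(i)1}$ to the first coordinate of each $h_i$. This preserves $o$. At $\tau=1$, the two changes contribute to the second derivative of $\|\theta\|^2$ as follows.

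- The rescaled part has squared norm $L\rho_2^2\tau^{2/L}$, and contributes $-2(1-2/L)\rho_2^2\le-\frac23\rho_2^2$.
- The first row of $W_1$ contributes strictly less than $2\|G^{-1}\|\cdot\frac19\cdot\frac32\rho_2^2\le\frac23\rho_2^2$.

The total is negative, a contradiction. Hence $r\le1$. ∎

### A.7 Proof of Corollary 5.2

The objective is a coercive polynomial. For a small step, the iterates decrease $\mathcal R$ and stay in a compact set. We use two known facts.

- Bounded gradient descent iterates with sufficient decrease on an analytic function converge to a critical point (Absil et al., 2005).
- For a $C^2$ function with Hessian norm at most $\Lambda$ and a step below $1/\Lambda$, the initializations that converge to a critical point with a negative Hessian eigenvalue form a null set (Panageas & Piliouras, 2017).

The second fact applies after modifying $\mathcal R$ outside a large ball. Almost every limit is therefore second-order stationary.

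If $\mathcal R<n/8$, then $\|o-y\|<\sqrt n/2$, so each $\|o_t\|$ lies between $\frac12\sqrt n$ and $\frac32\sqrt n$. Since $\delta\to0$ in probability, Theorem 5.1 applies with $R=3$. Each $f_t$ is then a multiple of $\langle u,x\rangle$ for one unit vector $u=X\zeta/\sqrt p$, where $\|\zeta\|^2\le1/(1-\delta)$.

We have $\langle u,\mu_t\rangle=\langle\zeta,b_t\rangle$. By Lemma A.3(iii), the Gram matrix of $b_1,\dots,b_T$ tends to $\kappa^2I$. Hence $\sum_t\langle u,\mu_t\rangle^2\le\kappa^2+o_P(1)$, uniformly in $u$. Task $t$ has misclassification rate at least $\Phi(-|\langle u,\mu_t\rangle|)$. The function $x\mapsto\Phi(-x)$ is convex and decreasing for $x\ge0$, so Jensen's inequality and Cauchy–Schwarz give the lower bound.

For a single task, the minimum-norm interpolant $w$ is proportional to $XG^{-1}y$. By Lemma A.3,
$$\frac{\langle w,\mu_1\rangle}{\|w\|}=\frac{y^\top G^{-1}b_1}{(y^\top G^{-1}y)^{1/2}}=\kappa+o_P(1),$$
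which gives the last claim. ∎

## B Limitations and Future Work

Our ReLU theorems describe global minimizers of the norm. We prove that gradient descent collapses the tasks only for linear networks with weight decay, and only when it fits the data. Whether it does so for deep ReLU networks remains open, and we report no experiments.

The analysis assumes balanced binary tasks, no biases, and nearly orthogonal inputs. It does not cover the interpolation threshold or tasks that share their inputs.

The limiting margin law and $\mathcal L_t$ are exact, but the two bounds on the misclassification rate in Theorem 3.2 differ by $\Phi(\gamma_t)\Phi(-\gamma_t)$. This is the probability that both channels are inactive. On that event the limiting output is zero, and we do not determine the sign of the lower-order remainder.
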